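# A Duality-Free Convergence Proof for Threshold Natural Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding which video clients to prioritize at a wireless access point is a constrained Markov decision problem (CMDP). Bura et al. proved that a primal-dual natural policy gradient (NPG) method for this problem has optimality gap and constraint violation $O(1/\sqrt T)$ after $T$ iterations. We give a short, self-contained proof with the same step sizes and constants. Telescoping sums produce one inequality that compares the iterates with an arbitrary policy. Substituting an optimal policy bounds the gap, and substituting a thinned copy of the iterates bounds the violation. No duality theorem or optimal multiplier is needed. The argument also reduces the violation bound from quadratic to linear in the number of clients.

## 1 Introduction

An access point that carries many video streams can favor only a few at a time. Bura et al. [1] let each client learn a soft-threshold rule by NPG, while a common price discourages overuse of priority service. Their main theorem [1, Theorem 3] states that, on average over the iterations, this scheme approaches the optimal cost and meets the budget.

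The known proof rests on a good deal of theory. To control the budget, it invokes strong duality for CMDPs, bounds an optimal Lagrange multiplier, and applies a sensitivity lemma for the constrained optimum. Can the guarantee be read directly from the updates instead?

### 1.1 Main Results

We first show that each client's averaged value function nearly satisfies the Bellman inequalities at the averaged price. Adding the price update gives a single comparison between the iterates and *every* policy, including centralized and history-dependent ones.

We next obtain both bounds of [1, Theorem 3] by substitution. The main simplification concerns the constraint. We compare the iterates with their own random mixture, switched off just often enough to meet the budget exactly. The averaged price then drops out, and the optimal solution plays no part.

Finally, a few more lines bound the violation by $6N/((1-\gamma)^2\sqrt T)$ for $N$ clients and discount factor $\gamma$. For a fixed budget, the bound in [1] is quadratic in $N$ and depends on the Slater constant.

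### 1.2 Related Work

The proof in [1] adapts the softmax analysis of Ding et al. [2, 3], which builds on Agarwal et al. [4]. These are the closest proofs we know. Their constraint bound goes through strong duality and a bound on the optimal multiplier [3, Lemmas 3 and 4]. Fan, Cao and Wei [5] avoid duality in a harder multi-agent model by comparing with the Slater policy alone. That leaves an error inversely proportional to the price cap, so they let the cap grow and obtain the rate $T^{-1/5}$. Our comparison leaves no such error.

Several of our ingredients are known. Inequality (7) is a two-action form, with a moving price, of the descent and three-point inequalities of policy mirror descent [6, 7]. Direct Bellman arguments for unconstrained NPG appear in [8, 9], and Ju and Lan [10] use summed advantages as an optimality certificate. Inequality (8) is the regret bound for online gradient descent [11]. Repairing infeasibility by mixing with a strictly feasible point is classical [12] and has been used for CMDPs, for example in [13]. That a high enough price makes the passive action optimal is familiar from restless bandits [14]. Our contribution is to combine these ideas so that the duality theory becomes unnecessary, and to derive the improved bound.

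## 2 Problem Formulation

**States and actions:** Client $n\in\{1,\dots,N\}$ has a finite state space, an initial distribution $\rho_n$, and a transition kernel $p_n(s'\mid s,a)$. Action $1$ is high-priority service, action $2$ is low-priority service, and $g(a)=\mathbf 1\{a=1\}$. The kernels are arbitrary, so the buffer model of [1] is included. We discard states that no policy can reach from $\rho_n$, since they contribute nothing to the objectives, gradients or Fisher matrices below.

**Costs:** One-step costs lie in $[0,1]$. This is the normalization used in the proof in [1], where values are bounded by $1/(1-\gamma)$. We write $c_n(s,a)$ for the expected cost of the next transition.

**Policy:** A joint policy may randomize and may use the whole history of all clients. Given that history and the current actions, client $n$ moves according to $p_n$. For $\gamma\in(0,1)$, define

$$
J_c^\pi(\rho_n)=\mathbb E^\pi\sum_{k\ge0}\gamma^k c_n(s_n(k),a_n(k)),\qquad
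J_g^\pi(\rho_n)=\mathbb E^\pi\sum_{k\ge0}\gamma^k g(a_n(k)).
$$

**Notation:** Put

$$
B=\frac1{1-\gamma},\qquad H=NB,\qquad C(\pi)=\sum_nJ_c^\pi(\rho_n),\qquad G(\pi)=\sum_nJ_g^\pi(\rho_n).
$$

Both $C$ and $G$ take values in $[0,H]$.

**Relaxed CMDP:** With $K$ priority slots and $\bar K=KB$, the problem is

$$
\min_\pi C(\pi)\quad\text{subject to}\quad G(\pi)\le\bar K. \tag{1}
$$

**Assumption 1 (Slater's condition).** Some policy $\bar\pi$ satisfies $0<\xi\le\bar K-G(\bar\pi)$.

We use only the consequence $0<\xi\le\bar K$.

## 3 Learning with Soft Thresholds

Let $\sigma(x)=1/(1+e^{-x})$. The soft-threshold policy $\pi_\theta$ has one parameter per state and takes action $1$ in state $s$ with probability $\sigma(\theta(s))$. Its Fisher matrix is

$$
F(\theta)=\mathbb E\big[\nabla_\theta\log\pi_\theta(s,a)\,\nabla_\theta\log\pi_\theta(s,a)^\top\big],
$$

where $s$ follows the client's normalized discounted visitation distribution and $a\sim\pi_\theta(s,\cdot)$.

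### 3.1 Convergence of the Primal-Dual Iteration

Write $\pi_t=\otimes_n\pi_{\theta_{n,t}}$. The iteration of [1] is

$$
\begin{aligned}
\theta_{n,t+1}&=\theta_{n,t}-\eta_1F(\theta_{n,t})^\dagger\,\nabla_\theta\big[J_c^{\pi_\theta}(\rho_n)+\lambda_tJ_g^{\pi_\theta}(\rho_n)\big]_{\theta=\theta_{n,t}},\\
\lambda_{t+1}&=\mathcal P_\Lambda\big(\lambda_t+\eta_2(G(\pi_t)-\bar K)\big),
\end{aligned}\tag{2}
$$

where $\dagger$ is the Moore–Penrose inverse and $\mathcal P_\Lambda$ is projection onto an interval $\Lambda$.

When discussing one client, we drop the index $n$. Let $P_t$ be its transition matrix under $\pi_t$, and let $V_t$ be its value function under $\pi_t$ for the cost $c+\lambda_tg$. Thus

$$
V_t(s)=\sum_a\pi_t(s,a)Q_t(s,a),\qquad
Q_t(s,a)=c(s,a)+\lambda_tg(a)+\gamma\sum_{s'}p(s'\mid s,a)V_t(s'). \tag{3}
$$

Set $u_t(s)=\sigma(\theta_t(s))$ and $\Delta_t(s)=Q_t(s,1)-Q_t(s,2)$. We first rederive the explicit update of [1, Lemma 4].

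**Lemma 1.** *The primal step in (2) is $\theta_{t+1}=\theta_t-\eta_1B\Delta_t$.*

*Proof.* The only nonzero partial derivative of $\log\pi_\theta(s,a)$ is

$$
\frac{\partial\log\pi_\theta(s,a)}{\partial\theta(s)}=g(a)-\sigma(\theta(s)). \tag{4}
$$

Hence $F(\theta_t)$ is diagonal with entries $d_tu_t(1-u_t)$, where $d_t^\top=(1-\gamma)\rho^\top(I-\gamma P_t)^{-1}$. These entries are positive, because all states are reachable and $0<u_t<1$. Differentiating (3) gives

$$
(I-\gamma P_t)\,\frac{\partial V_t}{\partial\theta(s)}=u_t(s)(1-u_t(s))\Delta_t(s)\,e_s,
$$

where $e_s$ is the unit vector at $s$. So the gradient of $\rho^\top V_t$ is $B\,F(\theta_t)\Delta_t$. ∎

Let $\bar C$, $\bar G$ and $\bar\lambda$ be the averages of $C(\pi_t)$, $G(\pi_t)$ and $\lambda_t$ over $t=0,\dots,T-1$.

**Theorem 1** ([1, Theorem 3])**.** *Under Assumption 1, run (2) for $T\ge1$ steps from $\theta_{n,0}=\mathbf 0$ and $\lambda_0=0$, with*

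$$
\Lambda=\Big[0,\frac{2N}{(1-\gamma)\xi}\Big],\qquad \eta_1=\log2,\qquad \eta_2=\frac{1-\gamma}{N\sqrt T}.
$$

*If $\pi^*$ is optimal for (1), then*

$$
\bar C-C(\pi^*)\le\frac{4N}{(1-\gamma)^2\sqrt T}, \tag{5}
$$

$$
(\bar G-\bar K)^+\le\frac{(2/\xi+4\xi)N^2}{(1-\gamma)^2\sqrt T}. \tag{6}
$$

In outline, we show that every policy $\pi$ and every $\lambda\in\Lambda$ satisfy

$$
\bar C+\lambda(\bar G-\bar K)\le C(\pi)+\bar\lambda\,(G(\pi)-\bar K)+O(1/\sqrt T),
$$

and then choose the pair $(\pi,\lambda)$ twice. The complete proof is in Appendices A.1 and A.2. It also yields the following bound, proved in Appendix A.3.

**Corollary 1.** *Under the hypotheses of Theorem 1,*

$$
(\bar G-\bar K)^+\le\frac{6N}{(1-\gamma)^2\sqrt T}.
$$

**Remark:** The table shows what replaces each part of the earlier proof. The last row is the largest saving, since [1] refers to [2] for the proofs of its multiplier and sensitivity lemmas.

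| Step | Proof in [1], following [2] | Present proof |
|---|---|---|
| Update rule | Least-squares characterization, then multiplicative weights | The Fisher matrix is diagonal |
| Policy iterates | Improvement and average-performance lemmas, using performance differences, KL divergences, partition functions and summation by parts | Sum inequality (7), then telescope along a trajectory |
| Price iterates | One drift calculation for each bound | One calculation for both |
| Constraint | Strong duality, a multiplier bound, and a sensitivity lemma | One substitution |

## 4 Conclusion

The convergence theorem for threshold NPG follows from three telescoping sums and two substitutions. Comparing the iterates with a thinned copy of themselves removes the need for duality. It also shows that the violation grows at most linearly with the number of clients, even when the budget is fixed.

**Limitations:** Like the original theorem, our results concern exact gradients, averaged iterates and the relaxed constraint. They do not cover the sample-based implementation in [1]. We neither use nor reprove the separate result of [1] that optimal policies have threshold form.

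## A Appendix

We may assume $K\le N$. Indeed, for every $K\ge N$ all policies are feasible and $\lambda_t\equiv0$, so the violation is zero and the iterates and optimal cost are those of the case $K=N$. Since $\eta_2=1/(H\sqrt T)$, we then have

$$
|\lambda_{t+1}-\lambda_t|\le\eta_2\,|G(\pi_t)-\bar K|\le1/\sqrt T .
$$

All sums over $t$ run from $0$ to $T-1$.

### A.1 The Bellman Inequality

We use the following standard fact about one client.

**Lemma 2.** *Suppose that, for all $s$ and $a$,*

$$
W(s)\le\delta+c(s,a)+\lambda g(a)+\gamma\sum_{s'}p(s'\mid s,a)W(s').
$$

*Then $\rho^\top W\le B\delta+J_c^\pi(\rho)+\lambda J_g^\pi(\rho)$ for every joint policy $\pi$.*

*Proof.* Evaluate the hypothesis at the client's state and action at time $k$ under $\pi$. Take expectations, multiply by $\gamma^k$, and sum over $k\ge0$. The terms in $W$ telescope to $\rho^\top W$. ∎

### A.2 Proof of Theorem 1

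**Lemma 3.** *For every joint policy $\pi$,*

$$
\frac1T\sum_t\big[C(\pi_t)+\lambda_tG(\pi_t)\big]\le C(\pi)+\bar\lambda G(\pi)+\frac{3BH}{\sqrt T}.
$$

*Proof.* Fix a client and let $U_t(s)=\sum_a\pi_{t+1}(s,a)Q_t(s,a)$. We claim that, for all $s$ and $a$,

$$
V_{t+1}(s)-\frac B{\sqrt T}\;\le\;U_t(s)\;\le\;Q_t(s,a)+\frac1{\eta_1B}\log\frac{\pi_{t+1}(s,a)}{\pi_t(s,a)}. \tag{7}
$$

For the left inequality, Lemma 1 shows that $u_t(s)$ moves against the sign of $\Delta_t(s)$. Hence $U_t-V_t=(u_{t+1}-u_t)\Delta_t\le0$. By (3), componentwise,

$$
V_{t+1}-U_t=(\lambda_{t+1}-\lambda_t)u_{t+1}+\gamma P_{t+1}(V_{t+1}-V_t)\le\frac1{\sqrt T}+\gamma P_{t+1}(V_{t+1}-U_t).
$$

The largest entry $m$ of $V_{t+1}-U_t$ therefore satisfies $m\le1/\sqrt T+\gamma m$, so $m\le B/\sqrt T$.

For the right inequality, (4) shows that $\log\pi_\theta(s,a)$ is concave in $\theta(s)$. Its tangent at $\theta_{t+1}(s)$ gives

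$$
\begin{aligned}
\log\frac{\pi_{t+1}(s,a)}{\pi_t(s,a)}
&\ge\big(g(a)-u_{t+1}(s)\big)\big(\theta_{t+1}(s)-\theta_t(s)\big)\\
&=\eta_1B\big(u_{t+1}(s)-g(a)\big)\Delta_t(s)
=\eta_1B\big(U_t(s)-Q_t(s,a)\big).
\end{aligned}
$$

Now sum (7) over $t$. Since $\pi_0(s,a)=1/2$, the logarithms add up to at most $\log2=\eta_1$. Also $V_T\ge0$, and $V_0\le B$ because $\lambda_0=0$. Thus

$$
\sum_t\big[V_t(s)-Q_t(s,a)\big]\le B+B\sqrt T+1/B\le3B\sqrt T .
$$

By (3), this is the hypothesis of Lemma 2 with $W=\frac1T\sum_tV_t$, $\lambda=\bar\lambda$ and $\delta=3B/\sqrt T$. Apply that lemma and add over the clients. ∎

**The comparison inequality.** Fix $\lambda\in\Lambda$. Projection onto $\Lambda$ does not increase the distance to $\lambda$, so

$$
(\lambda_{t+1}-\lambda)^2\le(\lambda_t-\lambda)^2-2\eta_2(\lambda-\lambda_t)\big(G(\pi_t)-\bar K\big)+1/T .
$$

Summing over $t$ and using $\lambda_0=0$ gives

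$$
\frac1T\sum_t(\lambda-\lambda_t)\big(G(\pi_t)-\bar K\big)\le\frac{(\lambda^2+1)H}{2\sqrt T}. \tag{8}
$$

Add (8) to Lemma 3, subtract $\bar\lambda\bar K$ from both sides, and use $3B+\frac12\le4B$. For every joint policy $\pi$ and every $\lambda\in\Lambda$,

$$
\bar C+\lambda(\bar G-\bar K)\le C(\pi)+\bar\lambda\big(G(\pi)-\bar K\big)+\Big(4B+\frac{\lambda^2}2\Big)\frac H{\sqrt T}. \tag{9}
$$

**The optimality gap.** Take $\pi=\pi^*$ and $\lambda=0$ in (9). Since $\bar\lambda\ge0$ and $G(\pi^*)\le\bar K$, we get $\bar C-C(\pi^*)\le4BH/\sqrt T$. This is (5).

**The constraint violation.** We may suppose that $v=\bar G-\bar K>0$. Let $\pi^{\rm low}$ always give every client action $2$. Define the thinned policy $\hat\pi$ by one random choice at time zero. With probability $v/\bar G$ it follows $\pi^{\rm low}$, and otherwise it follows a uniformly chosen one of $\pi_0,\dots,\pi_{T-1}$. With $\kappa=H/\xi$,

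$$
G(\hat\pi)=\bar K,\qquad C(\hat\pi)=\bar C+\frac{C(\pi^{\rm low})-\bar C}{\bar G}\,v\le\bar C+\kappa v, \tag{10}
$$

because $C(\pi^{\rm low})-\bar C\le H$ and $\bar G>\bar K\ge\xi$.

Take $\pi=\hat\pi$ and $\lambda=2\kappa\in\Lambda$ in (9). The term in $\bar\lambda$ vanishes and $\bar C$ cancels, leaving $2\kappa v\le\kappa v+(4B+2\kappa^2)H/\sqrt T$. Hence

$$
v\le\Big(\frac{4B}\kappa+2\kappa\Big)\frac H{\sqrt T}. \tag{11}
$$

The right side equals $(4B\xi+2H^2/\xi)/\sqrt T$. Since $B\le H^2$, this proves (6). ∎

### A.3 Proof of Corollary 1

Again suppose that $v>0$. Let $W$ be a client's value function under $\pi^{\rm low}$ for the cost $c$. It satisfies the hypothesis of Lemma 2 with $\lambda=B$ and $\delta=0$: equality holds for $a=2$, and the case $a=1$ follows from $0\le W\le B$. Applying the lemma to each $\pi_t$, adding over clients and averaging over $t$ gives

$$
C(\pi^{\rm low})\le\bar C+B\bar G.
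$$

So (10) also holds with $\kappa=\min\{B,H/\xi\}$. We still have $2\kappa\in\Lambda$, so (11) follows as before. Since $\xi\le\bar K\le H$, we have $1\le\kappa\le B$. Therefore

$$
v\le\frac{6BH}{\sqrt T}=\frac{6N}{(1-\gamma)^2\sqrt T}.\qquad∎
$$
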